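# Sample-Optimal Stabilization from Demonstrations for Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many demonstrations are needed to stabilize an unknown linear system. The learner observes $N$ independent trajectories of length $T$ from an expert in steady state. The expert may be nonlinear and history dependent. We show that $N=\tilde O\big(d\,(1+\tau/T)^{2/3}\big)$ trajectories suffice, where $d$ is the number of states and inputs and $\tau$ is the expert's correlation time. No system norm, condition number or controllability constant enters the bound. For demonstrations shorter than the correlation time, we prove a lower bound that matches up to logarithms of $d$ when the state and input dimensions are comparable. Behavior cloning can require $\tau/T$ trajectories, and is therefore suboptimal. The optimal rate is attained by cloning the demonstrations together with corrective labels from a learned model.

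**Keywords:** Learning to stabilize, imitation learning, data augmentation, minimax rates

## 1 Introduction

A learned controller is of little use unless it stabilizes the system. When the learner must excite an unknown linear system itself, stabilization can take exponentially many samples (Tsiamis et al., 2022; Zeng et al., 2023), and Tsiamis et al. ask when polynomially many suffice. In practice, the data often come from an operator who already keeps the system in steady state. The default use of such data is behavior cloning (BC), which is minimax optimal for general Markov decision processes with unknown dynamics (Rajaraman et al., 2020; Foster et al., 2024). Foster et al. leave the study of imitation under control-theoretic notions of instability as an open direction.

To our knowledge, the basic question joining these two lines is open: *how many demonstrations are needed to stabilize an unknown linear system, and does BC attain that number?*

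We build on the analysis of multi-task imitation by Zhang et al. (2022). They use self-normalized martingales to show that regression error on expert data decays with both the number and the length of the trajectories. They then treat that error as a disturbance to the expert's closed loop, and control its effect by a small-gain argument.

Two obstacles arise in our setting. First, the gain of the expert's loop is too large, so the learner must build a more robust loop. Second, at the sample sizes of interest, the confidence set for the dynamics can contain unstabilizable systems, so ordinary robust synthesis is infeasible. We overcome both by using the expert's covariance as a Lyapunov certificate for the true system.

**Theorem 1.1 (main result, informal).** *For demonstrations shorter than the expert's correlation time, the worst-case number needed for stabilization is, up to logarithms of the dimension,*

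$$\#\text{ demonstrations}\;\asymp\;\text{dimension}\times\left(\frac{\text{correlation time}}{\text{demonstration length}}\right)^{2/3}.$$

The exponent comes from two estimation rates. Second moments are learned to accuracy $\sqrt{d/N}$, and the dynamics to accuracy $\sqrt{d/(NT)}$. We construct a loop whose gain is at most of order $\tau$ times the *square* of the dynamics error. The small-gain condition then reads $\sqrt{d/N}\cdot\frac{d}{NT}\cdot\tau\lesssim1$.

Our contributions are the following.

- We give an estimator, computed from one Riccati equation, that attains the exponent $2/3$. It also keeps every quadratic cost within a factor $16d$ of the expert's (§3.2).
- We refine it to obtain nearly linear dependence on $d$ (§3.3).
- We prove a lower bound for all learners, and a polynomially larger one for BC (§4).

### 1.1 Related Work

**Imitation learning and stability:** Tu et al. (2022), Pfrommer et al. (2022) and Zhang et al. (2022) derive closed-loop guarantees from incremental stability. For a linear expert with closed loop $A_{\mathsf{cl}}$, the sample requirement of Zhang et al. scales with $(\sum_t\|A_{\mathsf{cl}}^t\|)^2$. This can be exponential in the dimension even when $A_{\mathsf{cl}}$ is nilpotent. Rajaraman et al. (2020) improve on BC in tabular problems with known dynamics. Corrective labels from a learned model were used by Ke et al. (2023), and our estimator follows that principle.

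**Learning to stabilize:** The usual approach is identification followed by robust synthesis (Dean et al., 2020; Tsiamis et al., 2022). Its guarantees depend on system norms and controllability. For noiseless data, Shakouri et al. (2025) show that prior knowledge of stabilizability weakens the requirements on the data. We exploit a different prior, the stationarity of the expert, and allow noise. Our lower bound uses the sign ambiguity of Tsiamis et al. (2022), with the added difficulty that the expert's behavior must not reveal the sign.

**Data-driven regulator design:** Representing model uncertainty by an auxiliary input is due to Abeille and Lazaric (2020) and Curi et al. (2020). Penalties involving the inverse data covariance appear in data-driven LQR (Zhao et al., 2025). We use both devices to generate labels.

## 2 Problem Formulation

### 2.1 Stabilization from Demonstrations

Consider the system

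$$x[t+1]=Ax[t]+Bu[t]+w[t],\qquad x[t]\in\mathbb R^{n_x},\quad u[t]\in\mathbb R^{n_u}.$$

Write $s=(x,u)$, $F=[A\ \ B]$ and $d=n_x+n_u$. The learner receives $N$ independent copies of an expert trajectory $(s[0],\dots,s[T-1],x[T])$. Its goal is to return, with probability at least $1-\delta$, a gain $K$ with $\rho(A+BK)<1$.

Our estimator has two stages. The first computes

$$\hat S=\frac1{NT}\sum_{i,t}s_i[t]s_i[t]^\top,$$

the least-squares estimate $\hat F$ of $F$, and the empirical second moment $\hat\Sigma_w$ of its residuals. For a large universal constant $c_\gamma$, set

$$d_\delta=d+\log(1/\delta),\qquad \gamma^2=\frac{c_\gamma d_\delta}{NT},\qquad \Gamma=\gamma\hat\Sigma_w^{1/2}.$$

It then solves a regulator problem with an auxiliary input $f$:

$$x_0^\top Px_0=\min_{(u_t,f_t)}\sum_{t\ge0}\Big(s_t^\top\hat S^{-1}s_t+\|f_t\|^2\Big)\quad\text{subject to}\quad x_{t+1}=\hat Fs_t+\Gamma f_t.\tag{1}$$

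Let $u_t=Lx_t$ be the optimal feedback, and put $W=(8\gamma^2P)^{-1}$.

The second stage clones the demonstrations together with synthetic states of covariance $W$, labeled by $L$:

$$\hat K=\arg\min_K\ \frac1{NT}\sum_{i,t}\|Kx_i[t]-u_i[t]\|^2+\|(K-L)W^{1/2}\|_F^2.$$

Explicitly,

$$\hat K=(\hat S_{ux}+LW)\hat Y^{-1},\qquad \hat Y=\hat S_{xx}+W.\tag{2}$$

Setting $W=0$ gives BC. If any step is undefined, the estimator returns zero.

### 2.2 System and Data Assumptions

We take $w[t]=\Sigma_w^{1/2}\eta[t]$, where $\eta[t]\sim\mathcal N(0,I)$ is independent of $s[0],\dots,s[t]$ and of the earlier noise. The matrices $A$, $B$ and $\Sigma_w\succeq0$ are unknown.

**Assumption 2.1 (steady-state expert).** For all $t\ge0$, we have $\mathbb E[s[t]s[t]^\top]=S\succ0$, and $\|\langle v,S^{-1/2}s[t]\rangle\|_{\psi_2}\le\kappa$ for every unit vector $v$.

**Definition 2.2 (correlation time).** Let $C_t=S^{-1/2}\,\mathbb E[s[t]x[0]^\top]\,S_{xx}^{-1/2}$. The expert has correlation time at most $\tau$ if $\sum_{t\ge0}C_t^\top C_t\preceq\tau I$.

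The learner does not need to know $\kappa$ or $\tau$.

A *linear expert* is a stationary policy $u[t]=Kx[t]+z[t]$ with $\rho(A+BK)<1$, independent noise $z[t]\sim\mathcal N(0,\sigma_z^2I)$, and $S\succ0$. This is the expert model of Zhang et al. (2022).

**Lemma 2.3.** *A linear expert has $\kappa\lesssim1$ and correlation time at most $3n_x/(1-\rho(A+BK))$.*

### 2.3 Notation

We write $\|v\|_M^2=v^\top Mv$. Subscripts $x$ and $u$ denote blocks of a $d\times d$ matrix, and $M_{\cdot x}$ denotes its first $n_x$ columns. A matrix is stable if its spectral radius $\rho$ is less than one. For a transfer function, $\|G\|_\infty=\sup_{|\zeta|=1}\|G(\zeta)\|$. The symbol $\lesssim$ hides universal constants, and a hypothesis $N\gtrsim a$ requires a sufficiently large one. Throughout, $\delta\in(0,1/2)$.

## 3 Sample Complexity of Stabilization from Demonstrations

In this section, Assumption 2.1 holds and the correlation time is at most $\tau$.

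### 3.1 Estimation Along Expert Trajectories

Our estimators commute with changes of coordinates, so the analysis may assume $S=I$ (see Appendix A). Stationarity then gives

$$FF^\top+\Sigma_w=I.\tag{3}$$

**Proposition 3.1 (estimation).** *Let $S=I$ and $N\gtrsim\kappa^4d_\delta$. With probability at least $1-\delta$,*

$$\|\hat S-I\|\le\alpha\le\tfrac15,\qquad F=\hat F+\Gamma\Theta\ \text{ for some }\|\Theta\|\le\tfrac12,\qquad \Gamma\Gamma^\top\preceq2\gamma^2\Sigma_w,\tag{4}$$

*where $\alpha\lesssim\kappa^2\sqrt{d_\delta/N}$.*

### 3.2 Closed-Loop Guarantees

Identity (3) holds exactly, however poor the model is. It supplies a margin $\Sigma_w$ in the directions in which the model can err. This margin pays for both the model error and the auxiliary input.

**Theorem 3.2 (stability and cost).** *Suppose that*

$$N\gtrsim\kappa^4d_\delta\Big(1+d^{1/3}(\tau/T)^{2/3}\Big).$$

*With probability at least $1-\delta$, the matrix $A+B\hat K$ is stable, and the stationary distribution under $u=\hat Kx$ satisfies*

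$$\mathbb E\|s\|_{S^{-1}}^2\le16d.\tag{5}$$

*In particular, $\mathbb E[s^\top Qs]\le16d\operatorname{tr}(QS)$ for all $Q\succeq0$ simultaneously.*

The expert's own value in (5) is $d$, and its own cost is $\operatorname{tr}(QS)$.

**Remark 3.3.** Every controllable system has a linear expert with a nilpotent closed loop. By Lemma 2.3, polynomially many demonstrations from that expert suffice, including on the hard families of Tsiamis et al. (2022) and Zeng et al. (2023). Their lower bounds do not apply here, because they restrict the input energy and require exploration without knowledge of the system.

### 3.3 Nearly Linear Dependence on the Dimension

The factor $d^{1/3}$ arises because a few input directions may have high gain. We remove it by fine-tuning different groups of directions on independent data.

Compute the quantities of §2.1 from half of the trajectories, and let

$$X=P^{-1}+\Gamma\Gamma^\top,\qquad R=(\hat S^{-1}+\hat F^\top X^{-1}\hat F)_{uu},\qquad \Omega=R^{1/2}[-L\ \ I]\,\hat S\,[-L\ \ I]^\top R^{1/2}.$$

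Order an orthonormal eigenbasis of $\Omega$ by decreasing eigenvalue, and set $J=\lceil\log_2(d+1)\rceil$. For $1\le j\le J$, let $\Pi_j$ project onto the eigenvectors with indices in $[2^{j-1},2^j)$.

Split the remaining trajectories into $J^2$ batches of size $N'=\lfloor N/(2J^2)\rfloor$, with empirical second moments $S^{j,b}$ for $1\le j,b\le J$. Starting from $K^{j,0}=\hat K$, compute

$$K^{j,b}=K^{j,b-1}+\Big(S^{j,b}_{ux}+LW-K^{j,b-1}(S^{j,b}_{xx}+W)\Big)\hat Y^{-1},$$

and return

$$K^\sharp=\sum_{j=1}^JR^{-1/2}\Pi_jR^{1/2}K^{j,J}.$$

**Theorem 3.4 (refined upper bound).** *If $N\gtrsim\kappa^4d\log^3(d/\delta)\,(1+\tau/T)^{2/3}$, then $A+BK^\sharp$ is stable with probability at least $1-\delta$.*

## 4 Lower Bounds

In the next two statements, $c>0$ is a small universal constant.

**Theorem 4.1 (all learners).** *Let $n_x\ge2$, $T\le c\tau$ and*

$$N\le c\min\{n_x,n_u\}(\tau/T)^{2/3}.$$

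*For every learner, there is a system with $\Sigma_w\succ0$ and a linear expert of correlation time at most $\tau$ on which the learner fails to stabilize with probability at least $1/3$.*

Together with Theorem 3.4, this determines the dependence on $\tau$ and $T$ without logarithmic loss, for every $n_x\ge2$ and $n_u\ge1$. When $n_u\asymp n_x$ and $\kappa\lesssim1$, the minimax number of trajectories is $\tilde\Theta\big(d(\tau/T)^{2/3}\big)$.

**Proposition 4.2 (behavior cloning).** *Consider $x[t+1]=x[t]+u[t]$ and $T\le c\tau$. The BC gain $\hat S_{ux}\hat S_{xx}^{-1}$ fails to stabilize with probability at least $1/3$:*

*(a) for a linear expert, whenever $N\le c\tau/T$;*

*(b) for a history-dependent Gaussian expert, whenever $N\le c\tau^2$.*

*Both experts satisfy Assumption 2.1 and have correlation time at most $\tau$.*

## 5 Conclusion and Future Work

Demonstrations make stabilization polynomially learnable whenever the expert's correlation time is polynomial. The optimal exponent of that time is $2/3$, and BC does not attain it. Our bounds leave open the sharp dimension factor when $n_x$ and $n_u$ are very different, and whether the cost factor $16d$ can be made constant. Partial observation and nonlinear dynamics are natural extensions.

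## Appendix A: Bounding the Estimation Errors

**Normalization.** Let $M$ be invertible and block lower triangular. The map $s\mapsto Ms$ sends each linear feedback to a linear feedback with a similar closed-loop matrix. It transforms second moments by congruence and preserves $\kappa$, $\tau$, the optimal cost in (1), and the left side of (5). Hence $\hat K$ commutes with this map.

So do the iterates $K^{j,b}$. The projections $R^{-1/2}\Pi_jR^{1/2}$ sum to $I$ and are built from eigenvectors of $[-L\ \ I]\hat S[-L\ \ I]^\top R$. That matrix is conjugated by $M_{uu}$, so $K^\sharp$ commutes with the map too. Our proofs allow any tie-breaking among the eigenvalues. By a block Cholesky factorization, we may take $S=I$ throughout Appendices A–C.

**Lemma A.1.** *Let $\tilde S$ be the empirical second moment of $N'$ trajectories, and fix $U\in\mathbb R^{d\times r}$ with orthonormal columns. If $\ell\ge1$ and $N'\ge r+\ell$, then with probability at least $1-2e^{-\ell}$,*

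$$\|U^\top(\tilde S-I)U\|\lesssim\kappa^2\sqrt{(r+\ell)/N'}.$$

*Proof.* For a unit vector $v$, the variable $T^{-1}\sum_t\langle v,s[t]\rangle^2-1$ is centered. By the triangle inequality, its $\psi_1$ norm is $O(\kappa^2)$. Apply Bernstein's inequality across trajectories, and take a union bound over a $1/4$-net of the unit sphere in the range of $U$, of size at most $9^r$. ∎

**Proof of Proposition 3.1.** Lemma A.1 gives the first claim. Write

$$\hat F=F+\Sigma_w^{1/2}\Xi,\qquad \Xi=\Big(\sum_{i,t}\eta_i[t]s_i[t]^\top\Big)(NT\hat S)^{-1}.$$

As in Zhang et al. (2022), concatenate the trajectories into one sequence. For a fixed unit vector $v$, the regressors are predictable and the variables $\langle v,\eta_i[t]\rangle$ are conditionally standard normal. Theorem 1 of Abbasi-Yadkori et al. (2011), with regularizer $NT\cdot I$, states that with probability at least $1-\delta'$,

$$\Big\|\sum_{i,t}s_i[t]\langle v,\eta_i[t]\rangle\Big\|^2_{(NT(I+\hat S))^{-1}}\le\log\det(I+\hat S)+2\log(1/\delta').$$

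When $\|\hat S-I\|\le1/5$, the left side is at least $NT\|\Xi^\top v\|^2/3$. A union bound over a $1/2$-net of size $5^{n_x}$ gives $\|\Xi\|^2\lesssim d_\delta/(NT)$.

The least-squares residuals satisfy

$$\hat\Sigma_w=\Sigma_w^{1/2}\Big(\frac1{NT}\sum_{i,t}\eta_i[t]\eta_i[t]^\top-\Xi\hat S\Xi^\top\Big)\Sigma_w^{1/2}.$$

Gaussian covariance concentration and the bound on $\Xi$ place the middle factor between $I/2$ and $2I$. Allot failure probability $\delta/3$ to each of the three events used.

The upper bound on the middle factor proves the third claim. The lower bound gives $\Sigma_w^{1/2}=\hat\Sigma_w^{1/2}H$ for some $\|H\|\le\sqrt2$. Then $\Theta=-H\Xi/\gamma$ proves the second claim, provided $c_\gamma$ is large enough. ∎

**Proof of Lemma 2.3.** The process is Gaussian, so $\kappa\lesssim1$. In normalized coordinates $K=0$, $\|A\|\le1$ by (3), and $\|C_tx\|=\|A^tx\|$. Write $\rho=\rho(A)$.

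We first bound the resolvent, following Davies and Simon (2006). For $|\zeta|=1$, the matrix $G=(I-\bar\zeta A)^{-1}$ satisfies

$$G+G^*=G^*(2I-\bar\zeta A-\zeta A^\top)G\succeq0.$$

In a Schur basis, $G$ is triangular with $|G_{ii}|\le(1-\rho)^{-1}$. The $2\times2$ minors of $G+G^*$ give $|G_{ij}|\le2(1-\rho)^{-1}$. Taking the Frobenius norm,

$$\|(\zeta I-A)^{-1}\|\le m:=\frac{\sqrt2\,n_x}{1-\rho}.$$

With $r=1+1/m$, the resolvent identity gives $\|(\zeta I-A)^{-1}x\|\le2\|(r\zeta I-A)^{-1}x\|$. Parseval's identity now yields

$$\sum_{t\ge0}\|A^tx\|^2\le4\sum_{t\ge0}r^{-2t-2}\|x\|^2\le2m\|x\|^2.\qquad∎$$

## Appendix B: Bounding the Closed-Loop Gain

This appendix is deterministic and assumes (4). In particular, $\frac56I\preceq\hat S^{-1}\preceq\frac54I$.

**Lemma B.1.** *Problem (1) has finite value, and $0\prec P\preceq\frac32\tau I$. With $X$ and $R$ as in §3.3, every $s=(x,u)$ satisfies*

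$$\|s\|^2_{\hat S^{-1}}+\|\hat Fs\|^2_{X^{-1}}=\|x\|_P^2+\|u-Lx\|_R^2.\tag{6}$$

*Moreover,*

$$\operatorname{tr}(P\Sigma_w)+\|R^{1/2}[-L\ \ I]\|_F^2\le\tfrac32d.\tag{7}$$

*Proof.* The state block of $C_0$ is $I$. Since $w[t]$ is centered and independent of $x[0]$, the state block of $C_{t+1}$ is $FC_t$. Thus $s_t=C_tx_0$, $f_t=\Theta s_t$ is feasible in (1), with cost at most $(\frac54+\frac14)\tau\|x_0\|^2$.

The stage cost is positive definite, so the value is a positive definite quadratic form satisfying the Bellman equation. Minimizing first over $f$ gives

$$\min_f\ \|f\|^2+\|\hat Fs+\Gamma f\|_P^2=\|\hat Fs\|_{X^{-1}}^2.$$

Completing the square in $u$ proves (6).

The choice $f=\Theta s$ shows that the left side of (6) is at most $\frac32\|s\|^2+\|Fs\|_P^2$. Summing over an orthonormal basis of $\mathbb R^d$,

$$\operatorname{tr}P+\|R^{1/2}[-L\ \ I]\|_F^2\le\tfrac32d+\operatorname{tr}(PFF^\top).$$

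Substituting (3) proves (7). ∎

Define

$$\mu=8\gamma^2,\qquad g=12\gamma^2\tau,\qquad Y=I+W,\qquad K_\circ=LWY^{-1}.$$

Here $K_\circ$ is the gain that (2) would return if its second moments were exact. Lemma B.1 gives $W\succeq I/g$. The next lemma splits the state into one part governed by (3) and another governed by the regulator.

**Lemma B.2 (dissipation).** *For $x\in\mathbb R^{n_x}$ and $e\in\mathbb R^{n_u}$, put*

$$y=Y^{-1}x,\qquad \bar s=(Wy,\ LWy+e),\qquad x^+=Ax+B(K_\circ x+e).$$

*Then for every $p\in\mathbb R^{n_x}$,*

$$2\langle p,x^+\rangle\le\|p\|_Y^2-\tfrac12\|p\|_{\Sigma_w}^2+\|x\|_{Y^{-1}}^2-\tfrac\mu2\|\bar s\|^2+\mu\|e\|_R^2.\tag{8}$$

*Furthermore, $\|\hat Y^{-1}x\|\le\frac54g\|\bar s\|$.*

*Proof.* We have $(x,K_\circ x+e)=(y,0)+\bar s$, so $x^+=Ay+\hat F\bar s+\Gamma\Theta\bar s$. Young's inequality gives

$$\begin{aligned}
2\langle p,Ay\rangle&\le\|A^\top p\|^2+\|y\|^2,\\
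2\langle p,\hat F\bar s\rangle&\le\mu^{-1}\|p\|_X^2+\mu\|\hat F\bar s\|_{X^{-1}}^2,\\
2\langle p,\Gamma\Theta\bar s\rangle&\le\mu^{-1}\|\Gamma^\top p\|^2+\tfrac\mu4\|\bar s\|^2.
\end{aligned}$$

By (3) and (4), the terms in $p$ sum to a quadratic form with matrix

$$AA^\top+W+2\mu^{-1}\Gamma\Gamma^\top\preceq Y-\tfrac12\Sigma_w.$$

Since $\mu WPW=W$, identity (6) gives

$$\mu\|\hat F\bar s\|_{X^{-1}}^2\le\|y\|_W^2+\mu\|e\|_R^2-\tfrac56\mu\|\bar s\|^2.$$

Adding these bounds, and using $\|y\|^2+\|y\|_W^2=\|x\|_{Y^{-1}}^2$, proves (8).

Finally, $\hat Y^{-1}x=\big(I+Y^{-1}(\hat S_{xx}-I)\big)^{-1}y$. Its norm is at most $\frac54\|y\|\le\frac54g\|Wy\|\le\frac54g\|\bar s\|$. ∎

**Proof of Theorem 3.2.** Let

$$Z=R^{1/2}[-K_\circ\ \ I]=R^{1/2}[-L\ \ I]\operatorname{diag}(WY^{-1},I).\tag{9}$$

Since $\|WY^{-1}\|\le1$, inequality (7) gives $\|Z\|^2\le\frac32d$. From (2) and $K_\circ Y=LW$,

$$R^{1/2}(\hat K-K_\circ)\hat Y=Z(\hat S-I)_{\cdot x}.\tag{10}$$

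Take $e=(\hat K-K_\circ)x$ in Lemma B.2. Then

$$\|e\|_R\le\|Z\|\,\alpha\,\|\hat Y^{-1}x\|\le2\sqrt d\,\alpha g\,\|\bar s\|.$$

We have $\sqrt d\,\alpha g\lesssim\kappa^2\sqrt d\,d_\delta^{3/2}\tau/(N^{3/2}T)$, so the hypothesis ensures $\sqrt d\,\alpha g\le1/4$. Writing $\mathcal A=A+B\hat K$, inequality (8) becomes

$$2\langle p,\mathcal Ax\rangle\le\|p\|_Y^2-\tfrac12\|p\|^2_{\Sigma_w}+\|x\|_{Y^{-1}}^2-\tfrac\mu4\|\bar s\|^2.\tag{11}$$

Choosing $p=Y^{-1}\mathcal Ax$ gives

$$\|\mathcal Ax\|_{Y^{-1}}^2\le\|x\|_{Y^{-1}}^2-\tfrac\mu4\|\bar s\|^2.\tag{12}$$

As $\bar s\ne0$ whenever $x\ne0$, the matrix $\mathcal A$ is stable.

It remains to bound the two parts of $s=(y,0)+\bar s$ in stationarity. Choosing $x=Y\mathcal A^\top p$ in (11) gives $\mathcal AY\mathcal A^\top+\frac12\Sigma_w\preceq Y$. The stationary state covariance is therefore at most $2Y$, and

$$\mathbb E\|y\|^2\le2\operatorname{tr}Y^{-1}\le2d.$$

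Taking stationary expectations in (12), and using $Y^{-1}\preceq\mu P$ and (7),

$$\tfrac\mu4\,\mathbb E\|\bar s\|^2\le\operatorname{tr}(Y^{-1}\Sigma_w)\le\tfrac32\mu d.$$

Hence $\mathbb E\|s\|^2\le2(2d+6d)=16d$. The cost bound follows from $s^\top Qs\le\operatorname{tr}(Q)\|s\|^2$. ∎

## Appendix C: Closing the Loop One Group at a Time

**Lemma C.1.** *For each stable $\mathcal A\in\mathbb R^{n_x\times n_x}$, there is a set $\mathcal Z$ of at most $13n_x$ points on the unit circle such that every $G(\zeta)=M_1(\zeta I-\mathcal A)^{-1}M_2$ satisfies $\|G\|_\infty\le2\max_{\zeta\in\mathcal Z}\|G(\zeta)\|$.*

*Proof.* Let $\lambda_i$ be the eigenvalues of $\mathcal A$. Suppose $h(\zeta)=q(\zeta)/\prod_i(\zeta-\lambda_i)$ with $\deg q\le n_x$. The rational Bernstein inequality (Borwein and Erdélyi, 1996) states that

$$|h'(\zeta)|\le\|h\|_\infty\sum_i\frac{1-|\lambda_i|^2}{|\zeta-\lambda_i|^2},\qquad|\zeta|=1.$$

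The sum has integral $2\pi n_x$ over the circle. Divide the circle into $13n_x$ arcs on each of which its integral is at most $1/2$, and choose one point per arc. Applying the inequality to $h=a^*Gb$ for unit vectors $a,b$ gives $\|G\|_\infty\le\max_{\mathcal Z}\|G\|+\frac12\|G\|_\infty$. ∎

**Proof of Theorem 3.4.** Condition on the first half of the data and on (4). Enlarging the universal constants, this event has probability at least $1-\delta/2$. Let $\ell$ be a large universal multiple of $\log(d/\delta)$, so that $J\le\ell$ and $N'\gtrsim\kappa^4(d+\ell)$.

*The errors.* Put $E^{j,0}=\hat S-I$ and $E^{j,b}=S^{j,b}-I$ for $b\ge1$. By Lemma A.1, all these matrices have norm at most $1/5$ with probability at least $1-\delta/4$.

The matrices $D^{j,b}=R^{1/2}(K^{j,b}-K_\circ)\hat Y$ obey

$$D^{j,b}=D^{j,b-1}M^{j,b}+ZE^{j,b}_{\cdot x},\qquad M^{j,b}=\hat Y^{-1}(\hat S_{xx}-S^{j,b}_{xx}).$$

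On the preceding event, $\|M^{j,b}\|\le1/2$. Starting from (10), we obtain

$$\Delta_j:=\Pi_jD^{j,J}=\sum_{b=0}^J\Pi_jZE^{j,b}_{\cdot x}\Phi^{j,b},\qquad\Phi^{j,b}=M^{j,b+1}\cdots M^{j,J}.\tag{13}$$

By (7), $\operatorname{tr}\Omega\le2d$, so the $i$th eigenvalue of $\Omega$ is at most $2d/i$. Together with (9) and $\hat S\succeq\frac45I$, this gives

$$\|\Pi_jZ\|^2\le5d/2^j.\tag{14}$$

*The intermediate loops.* Write $\Pi_{\le j}=\Pi_1+\dots+\Pi_j$, and define

$$\mathcal A_j=A+BK_\circ+BR^{-1/2}\sum_{i>j}\Delta_i\hat Y^{-1},\qquad G_j(\zeta)=\hat Y^{-1}(\zeta I-\mathcal A_j)^{-1}BR^{-1/2}\Pi_{\le j}.$$

Then $\mathcal A_J=A+BK_\circ$ and $\mathcal A_0=A+BK^\sharp$.

Take $p=Y^{-1}x^+$ in (8). With $e=0$, this shows that $\mathcal A_J$ is stable. Summing the same inequality along a trajectory started at zero gives $\sum_t\|\bar s_t\|^2\le2\sum_t\|e_t\|_R^2$. The last claim of Lemma B.2 then implies $\|G_J\|_\infty\le2g$.

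*The gain of each loop.* Both $\mathcal A_j$ and $G_j$ are independent of the batches $(j,\cdot)$. Suppose that $\mathcal A_j$ is stable, and let $\mathcal Z_j$ be its set from Lemma C.1.

Fix $b\ge1$, condition on all batches except $(j,b)$, and fix $\zeta\in\mathcal Z_j$. The matrices $\Pi_jZ$ and $\Phi^{j,b}G_j(\zeta)$ are now fixed, and each has rank less than $2^j$. Counting real and imaginary parts, only the compression of $E^{j,b}$ to a fixed real subspace of dimension at most $\min\{d,2^{j+2}\}$ matters. This use of fresh data parallels the target-task step of Zhang et al. (2022).

Lemma A.1 and (14) give, with probability at least $1-2e^{-\ell}$,

$$\|\Pi_jZE^{j,b}_{\cdot x}\Phi^{j,b}G_j(\zeta)\|\lesssim\kappa^2\sqrt{d\ell/N'}\;\|\Phi^{j,b}\|\,\|G_j\|_\infty.$$

There are at most $13n_xJ^2$ such events, so their total failure probability is at most $\delta/4$.

The term $b=0$ in (13) has norm at most $\sqrt{5d/2}\,\alpha2^{-J}\le2\alpha$. Summing the geometric series over $b$ and applying Lemma C.1,

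$$\|\Delta_jG_j\|_\infty\lesssim\kappa^2J\sqrt{d\ell/N}\,\|G_j\|_\infty.$$

Since $g\lesssim d\ell\tau/(NT)$, the hypothesis on $N$ gives

$$\|\Delta_jG_j\|_\infty\le\frac1{2J}\quad\text{whenever }\mathcal A_j\text{ is stable and }\|G_j\|_\infty\le4g.\tag{15}$$

*Induction.* Suppose that the conditions in (15) hold for $j$. Because $\Delta_j=\Pi_{\le j}\Delta_j$,

$$\det(\zeta I-\mathcal A_{j-1})=\det(\zeta I-\mathcal A_j)\det\big(I-\Delta_jG_j(\zeta)\big).$$

By the maximum principle, the right side is nonzero for $|\zeta|\ge1$. Thus $\mathcal A_{j-1}$ is stable. Also,

$$G_{j-1}=G_j(I-\Delta_jG_j)^{-1}\Pi_{\le j-1},$$

so each step multiplies the gain by at most $(1-\frac1{2J})^{-1}$. Starting from $\|G_J\|_\infty\le2g$, the gain never exceeds $2g(1-\frac1{2J})^{-J}\le4g$. Downward induction shows that $\mathcal A_0$ is stable. ∎

## Appendix D: Tightness of the Dependence on the Correlation Time

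**Proof of Theorem 4.1.** Set $\epsilon=6/\tau$ and $\theta=(T\epsilon)^{1/3}$. Then $\epsilon\le\theta$, and $\theta$ is small because $T\le c\tau$.

*One block.* For $\sigma=\pm1$, consider the double integrator and expert

$$\begin{aligned}
x_1[t+1]&=x_1[t]+\epsilon\sigma x_2[t]+w_1[t],\\
x_2[t+1]&=x_2[t]+\sqrt\epsilon\,u[t]+w_2[t],\\
u[t]&=-\sqrt\epsilon\,(\sigma x_1[t]+2x_2[t])+z[t].
\end{aligned}\tag{16}$$

The noises $w_1,w_2,z$ are independent Gaussians with variances $\theta\epsilon$, $\epsilon$ and $1$. The closed loop is $I+\epsilon M_\sigma$, where

$$M_\sigma=\begin{pmatrix}0&\sigma\\-\sigma&-2\end{pmatrix}.$$

Its spectral radius is $1-\epsilon$, so Lemma 2.3 bounds the correlation time by $\tau$.

The stationary state covariance solves

$$M_\sigma\Sigma+\Sigma M_\sigma^\top+\epsilon M_\sigma\Sigma M_\sigma^\top=-\operatorname{diag}(\theta,2).$$

At $\epsilon=\theta=0$, this linear equation is nonsingular and has the solution $I/2$. Hence $\Sigma=I/2+O(\theta)$ for both signs.

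Let $\mathbb P_\pm=\mathcal N(0,V_\pm)$ be the laws of one trajectory. The chain rule, applied to the initial state, the actions and the transitions, gives

$$\mathrm{KL}(\mathbb P_-\|\mathbb P_+)=O(\theta^2)+2T\epsilon\,\mathbb Ex_1^2+\frac{2T\epsilon}{\theta}\,\mathbb Ex_2^2\lesssim\theta^2.$$

Let $D=V_+^{-1/2}V_-V_+^{-1/2}-I$, with eigenvalues $\lambda_i$. The divergence equals $\frac12\sum_i(\lambda_i-\log(1+\lambda_i))$. For small $\theta$, it follows that $\|D\|\le1/2$ and $\|D\|_F^2\lesssim\theta^2$.

*Many blocks.* Let $k=\min\{\lfloor n_x/2\rfloor,n_u\}$. In (16), take $x_1,x_2,u\in\mathbb R^k$ with isotropic noises. Replace $\sigma$ by $O=I$ or by $O_v=I-2vv^\top$, where $v\in\{\pm k^{-1/2}\}^k$. Fill any remaining state and input coordinates with decoupled white noise.

In an orthonormal basis containing $v$, the system splits into independent blocks. Its correlation time is therefore at most $\tau$.

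For any gain $K$, the $x_1$ rows of $I-A_O-BK$ are $[0\ \ {-\epsilon O}\ \ 0]$. Consequently,

$$\det(I-A_{O_v}-BK)=-\det(I-A_I-BK).$$

Every stable real matrix $\mathcal A$ has $\det(I-\mathcal A)>0$. A successful learner therefore distinguishes $I$ from the family $\{O_v\}$.

We bound this testing problem by the mixture method (Ingster and Suslina, 2003). After whitening, a trajectory has covariance $I$ under $O=I$, and covariance $I+D\otimes vv^\top$ under $O_v$. A Gaussian integral shows that the likelihood ratios $\Lambda_v$ of $N$ trajectories satisfy

$$\mathbb E_I[\Lambda_v\Lambda_{v'}]=\det\big(I-\langle v,v'\rangle^2D^2\big)^{-N/2}\le\exp\big(N\|D\|_F^2\langle v,v'\rangle^2\big).$$

The hypothesis on $N$ gives $N\|D\|_F^2\le k/4$. For independent uniform $v,v'$, the variable $\sqrt k\langle v,v'\rangle$ is a normalized Rademacher sum, so

$$\mathbb E\exp\big(k\langle v,v'\rangle^2/4\big)\le\sqrt2.$$

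The uniform mixture over $v$ thus has $\chi^2$ divergence at most $\sqrt2-1$ from the law under $I$. Their total variation distance is less than $1/3$. The success probability under $I$ and the average success probability under $O_v$ therefore sum to less than $4/3$. Some instance has success probability less than $2/3$. ∎

**Proof of Proposition 4.2.** Let $x[t]$ be a centered stationary Gaussian process with unit variance and autocorrelations $r_t$, where $|r_1|<1$. Then $u[t]=x[t+1]-x[t]$ defines an expert satisfying Assumption 2.1. Its correlation time is

$$\sum_{t\ge0}\left(r_t^2+\frac{(r_{t+1}-r_1r_t)^2}{1-r_1^2}\right).$$

For (a), take $r_t=(1-\epsilon)^t$. This is the linear expert $u=-\epsilon x+z$, and the sum is at most $1/\epsilon$.

For (b), take $r_t=e^{-\epsilon^2t^2}$. The sum is at most $\sum_t(1+2\epsilon^2t^2)e^{-2\epsilon^2t^2}\lesssim1/\epsilon$.

In each case, choose $\epsilon\asymp1/\tau$ so that the correlation time is at most $\tau$. For small $c$, we also have $T\epsilon\le1$.

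BC stabilizes only if $\sum_{i,t}x_i[t]u_i[t]<0$. Telescoping gives

$$2\sum_{i,t}x_i[t]u_i[t]=\sum_i(x_i[T]-x_i[0])(x_i[T]+x_i[0])-\sum_{i,t}u_i[t]^2.$$

The two factors in each product are independent Gaussians. The first sum on the right therefore has the law of $2\sqrt{1-r_T^2}\,\nu\chi_N$, where $\nu\sim\mathcal N(0,1)$ and $\chi_N^2$ is an independent chi-squared variable with $N$ degrees of freedom.

Since $\mathbb P(\chi_N^2\le aN)\le\sqrt{ea}$ for $a\le1/e$, this sum exceeds $c_1\sqrt{N(1-r_T^2)}$ with probability at least $0.4$, for a universal $c_1>0$. By Markov's inequality, the second sum is at most $40NT(1-r_1)$ with probability at least $0.95$.

Hence BC fails with probability at least $0.35$ whenever

$$N\le\frac{c_1^2\,(1-r_T^2)}{1600\,T^2(1-r_1)^2}.$$

The right side is of order $1/(T\epsilon)$ in case (a), and of order $1/\epsilon^2$ in case (b). ∎
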